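# Row–Column Pooling versus Subsampling: Near-Tight Limits of RNNPool on Faint Lines of Unknown Slope

Claude

*Autonomous unpublished manuscript*

## Abstract

RNNPool reduces an $r\times r$ patch by first compressing every row and every column to a short state. Experiments suggest that the two sweeps together preserve edges and their orientations. We determine how far this compression can go for faint line segments in independent pixel noise. Consider a segment of length $\ell\le r/10$, bounded thickness and contrast $\mu$ below a small constant, placed at random and bright enough for a matched filter to find. If it is horizontal or vertical, one bit per row and column suffices. If its slope is drawn from $\ell$ evenly spaced oblique values, then $r/(\mu^2\ell)$ bits are necessary and sufficient, up to factors polylogarithmic in $r$. Plain subsampling attains this bound. The lower bound holds for every recurrent cell with a finite-precision output, every convolutional stem of bounded receptive field and every network placed after the sweeps. For a single known oblique slope we prove a lower bound that is smaller by a factor $\sqrt\ell$, and we do not show it to be tight. Both bounds follow from one inequality for random thin shapes.

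## 1 Introduction

Vision models for small devices must shrink their activation maps early. Striding does so by discarding pixels, and a learned pooling operator is meant to do better by gathering evidence before discarding it. RNNPool, introduced by Saha et al. [1], is such an operator. A first recurrent network, $\mathrm{RNN}_1$, sweeps each row and each column of a patch. A second, $\mathrm{RNN}_2$, combines the final states of these sweeps.

To support the design, Saha et al. train one operator to recognize the orientations of line segments on noisy backgrounds, in patches of up to $64\times64$ pixels [1, Appendix C.1]. This raises the question of how much further the design can be pushed. Could a better cell, or better training, handle much larger patches with a small state?

A faint line tests precisely the gathering of evidence, since no single pixel reveals it. A sweep can add up the evidence for a line that runs along it. An oblique line, however, leaves only a few pixels in each row and column. For a row sweep alone, limits follow from known methods in distributed statistics, because different rows are independent. RNNPool sees every pixel twice, and those methods no longer apply. Row and column states can share parity checks or cancel each other's noise, so together they may reveal something that neither family reveals alone.

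In this paper, we show that this cooperation gains at most a polylogarithmic factor on faint oblique lines of unknown slope. Keeping $b$ arbitrary bits about each row and column is then about as useful as keeping $b$ pixels of each column.

Our contributions, all for independent pixel noise and contrast below a constant, are:

- A bound on what row and column summaries reveal about any random shape with boundedly many pixels in each row and column (Proposition 1).
- Upper and lower bounds for oblique segments of unknown slope that match up to polylogarithmic factors, and a weaker lower bound when there are few possible slopes (Proposition 2).
- Extensions to strided RNNPool layers and to Gaussian noise.

## 2 Related Work

**Recurrent spatial operators:** ReNet [2] and RNNPool [1] both sweep images along the axes. The lower bound in [1] concerns the working memory of convolutional networks. The evidence given there for what RNNPool preserves is experimental.

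**Faint lines:** Arias-Castro, Donoho and Huo [3] determine detection thresholds when the whole image is available. Horev et al. [4] study detectors that read few pixels, including detectors that sample whole columns. Our upper bound is such a detector, and we claim no novelty for it. Our lower bound allows every pixel to be read and processed nonlinearly.

**Inference from short messages:** The closest lower bounds are Shamir's hide-and-seek bound [5], the distributed data processing inequality of Braverman et al. [6], and the Fisher information bounds of Barnes, Han and Özgür [7]. They assume that the parties' observations are independent given the unknown parameter. Fourier methods [10] handle arbitrary short summaries when the hidden object is a uniformly random matching. They cannot do so for lines, because a one-bit summary of the whole image can simply report whether a line is present.

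**Overlapping views:** Rows and columns are the vertices of a bipartite graph whose edges are pixels, so our model is a form of distributed graph sketching. Seeing each edge twice can be very useful there [8]. Assadi, Kol and Oshman [9] prove lower bounds in that model by isolating induced matchings. The related communication problem for shifts also has unexpectedly good protocols [11, 12, 13]. We know of no published lower bound for detecting faint lines with two overlapping sweeps.

**Borrowed ideas:** The observation that $J$ messages from each of two parties answer $J^2$ questions underlies the square-root lower bound for shifts [11, 13]. Writing a derivative at a biased point as an average over random restrictions is familiar from pseudorandomness [14]. Our coupling adapts the sequential construction of Liggett, Schonmann and Stacey [15]. We prove the versions we need.

## 3 What does RNNPool keep?

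### 3.1 Sweep Summaries

Pixels are pairs $u=(x,y)\in[r]^2$, where $x$ is the row, $y$ is the column and $r\ge2$. A *lane* is a row or a column.

Let $w$ be an odd positive integer. A **$(b,w)$-summary** $M$ assigns $b$ bits to each of the $2r$ lanes. The bits of row $x$ are an arbitrary function of the pixels in the rows $x'$ with $|x'-x|\le(w-1)/2$, and likewise for columns. Different lanes may use different functions.

If $\mathrm{RNN}_1$ outputs $h_1$ numbers of $\beta$ bits each, its final states form an $(h_1\beta,1)$-summary. After a convolutional stem with receptive field $w\times w$, they form an $(h_1\beta,w)$-summary. Everything computed from the RNNPool output is a function of $M$. We allow that function to be arbitrary, so the size of $\mathrm{RNN}_2$ plays no role.

Random choices independent of the image, such as an initial hidden state, can be fixed. Our lower bounds hold for each fixing and hence on average.

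### 3.2 Faint Shapes

For $F\subseteq[r]^2$ and $\mu\in[0,1]$, let $P_{F,\mu}$ be the law of an image with independent pixels $X_u\in\{-1,1\}$ such that
$$\mathbb E X_u=\mu\ \text{ for }u\in F,\qquad \mathbb E X_u=0\ \text{ otherwise}.$$
Let $P_0$ be the uniform law. Section 5.3 treats other noise models.

For a random shape $F$, define the *advantage*
$$\mathrm{Adv}(M)=\mathbb E_F\,\mathrm{TV}\big(P_{F,\mu}^M,\;P_0^M\big),$$
where the superscript denotes the induced law of the summary and TV is total variation distance.

Any detector based on $M$ has false-alarm and miss probabilities that sum to at least $1-\mathrm{Adv}(M)$. Any classifier for a label of $F$, such as its orientation, beats the best constant guess by at most $\mathrm{Adv}(M)$. Both facts follow by replacing $P_{F,\mu}^M$ with $P_0^M$.

A random shape is **$\Delta$-thin** if it always has at most $\Delta$ pixels in each lane, where $\Delta$ is a positive integer. Its **coherence** is
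$$\kappa=r\max_u\Big(\sum_v \Pr[u,v\in F]^2\Big)^{1/2}.$$
Coherence is small when no pixel is likely to lie in $F$ and one pixel of $F$ says little about where the others are.

## 4 How faint a shape can RNNPool see?

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Let $F$ be a $\Delta$-thin random shape of coherence $\kappa$, and let $\mu\le 1/(8w\Delta)$. Then every $(b,w)$-summary satisfies*
$$\mathrm{Adv}(M)\le C_0\,(w\Delta)^5\,\mu\sqrt{b\,\kappa\,\ln^3 r}.$$

The proof has two parts, given in Appendices A and B.

**Bounding the response to a very weak signal:** To first order in $\mu$, a summary responds to $F$ only as far as it can estimate the sum of the noise over $F$. Counting its $2rb$ bits is too crude, since all of them might describe a coarse version of the image.

We instead multiply the image by $J$ patterns of row signs and $J$ patterns of column signs. This produces $J^2$ images, but each lane occurs in only $2J$ versions. Suitable signs make the quantities estimated in the $J^2$ images nearly orthogonal. Counting bits for all the images at once then gains a factor of about $J$.

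**Passing to the actual contrast:** A first-order bound does not suffice by itself. A general summary can ignore a weak line and react sharply to a stronger one.

To exclude this, we generate the signal by forcing a sparse random subset of $F$ to $+1$. We then select a constant fraction of the lanes so that they avoid all forced pixels, *while the selection remains independent of $F$*. The selected lanes see pure noise. The derivative of the advantage, at every contrast up to $\mu$, can be expressed through these lanes alone.

## 5 Consequences for Vision Tasks

### 5.1 Line Segments

Let $r\ge12$ and $1\le\ell,\tau\le r/10$. Let $\Theta$ be a set of $K$ slopes with $1/2\le|\theta|\le2$, any two at least $1/K$ apart. A *random oblique segment* of length $\ell$ and thickness $\tau$ is
$$F=\{(x_0+i,\;y_0+\lfloor\theta i\rfloor+j):\ 0\le i<\ell,\ 0\le j<\tau\}.$$
Here $\theta$ is uniform in $\Theta$, the integers $x_0,y_0$ are uniform in $[r/3,2r/3]$, and all three are independent.

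**Proposition 2.** *Consider a random oblique segment of contrast $\mu>0$.*

*(a) If $\mu\le1/(16w\tau)$, every $(b,w)$-summary with advantage at least $1/3$ has*
$$b\ \ge\ c_{w,\tau}\,\frac{r}{\mu^2\ell}\cdot\frac{1}{\ln^3 r\,\sqrt{\ln r+\ell/K}},$$
*where $c_{w,\tau}>0$ depends only on $w$ and $\tau$.*

*(b) If $\mu^2\ell\ge128\ln(Kr)$, keeping at most*
$$b=\Big\lceil\frac{128\,r\ln(Kr)}{\mu^2\ell}\Big\rceil$$
*equally spaced pixels of each column permits detection with total error at most $2/r^2$.*

*(c) Under the condition in (b), one bit per lane detects a horizontal or vertical segment of length $\ell$ with total error at most $2/r^2$.*

The proof is in Appendix C. Table 1 collects the bounds.

| Orientations | Bits per lane, necessary | Bits per lane, sufficient |
|---|---|---|
| Horizontal or vertical | $1$ | $1$ |
| $K\ge\ell$ oblique slopes | $r/(\mu^2\ell)$ | $r/(\mu^2\ell)$ |
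| $K<\ell$ oblique slopes | $\sqrt{K/\ell}\cdot r/(\mu^2\ell)$ | $r/(\mu^2\ell)$ |

*Table 1: Bounds up to factors polylogarithmic in $r$, for fixed $w$ and $\tau$, $K$ at most polynomial in $r$, and contrasts satisfying both (a) and (b).*

For example, take $\ell=K=\lfloor r/10\rfloor$. A bank of oriented convolutions followed by max-pooling detects the segment at contrast $O(\sqrt{\ln r/r})$. To match it, $\mathrm{RNN}_1$ must output $r/\mathrm{polylog}(r)$ bits, within a polylogarithmic factor of storing the whole lane. With a polylogarithmic state it needs contrast at least $1/\mathrm{polylog}(r)$.

### 5.2 Strided RNNPool Layers

Now apply an RNNPool layer with stride $s\le r$ to an $r\times r$ image. Suppose that all sweeps have a common initial state and output $b_1$ bits. Each lane has at most $\lceil r/s\rceil$ distinct sweeps, whatever the patch size. The layer is therefore a function of a summary with $b=\lceil r/s\rceil b_1$.

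In the setting of Proposition 2(a) with $K\ge\ell$, detection from the layer's output requires
$$s=O_{w,\tau}\big(b_1\,\mu^2\ell\,\ln^{3.5}r\big).$$
This limits the stride regardless of the layers that follow.

### 5.3 Gray-Scale and Color Images

Suppose that pixels are independent, with law $P$ off the shape and law $Q$ on it, and that $|dQ/dP-1|\le\mu$. Then Proposition 1 holds unchanged.

For Gaussian noise, with $P=N(0,1)$ and $Q=N(\delta,1)$, it holds with $\mu=4\delta(1+\sqrt{8\ln r})$ and an additional term $4/r^2$ in the bound. Appendix D gives both reductions.

## 6 Conclusions

For faint oblique segments with sufficiently many possible slopes, no row and column summary improves on subsampling by more than polylogarithmic factors. The limit comes from the geometry of the sweeps, so changing the recurrent cell cannot remove it.

The bounds are asymptotic and their constants are large. They do not constrain the small patches used in [1]. Two questions remain open here: the factor $\sqrt{\ell/K}$ when there are few slopes, and architectures that send summaries back for further sweeps of the original image.

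## Broader Impact

This work is theoretical. It suggests testing heavily pooled models on faint oblique features, since success on axis-aligned or high-contrast features need not transfer.

## A Estimating Linear Filters from Lane Summaries

In this appendix, $H=R\times C\subseteq[r]^2$ is a nonempty subgrid and $X$ is uniform on $\{-1,1\}^H$. Each lane of $H$ outputs $B$ bits that depend only on its own pixels, and $M$ lists these outputs. Define
$$m=\mathbb E[X\mid M],\qquad \Gamma=\mathbb E[mm^\top],\qquad \lambda=2\ln r\ge1.$$
Thus $a^\top\Gamma a$ is the variance of the best estimate of $\langle a,X\rangle$ from $M$. Matrix norms are operator norms unless marked otherwise.

**Claim 1.** *If $T$ is a function of $X$ with at most $2^k$ values, then $\mathbb E\|\mathbb E[X\mid T]\|_2^2\le2k$. In particular, $\operatorname{tr}\Gamma\le4rB$.*

**Proof.** Pinsker's inequality gives $I(X_u;T)\ge\frac12\mathbb E\big[\mathbb E[X_u\mid T]^2\big]$, in nats. Since the pixels are independent, $\sum_u I(X_u;T)\le I(X;T)\le k\ln2$. ∎

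A *row modulation* is a diagonal sign matrix indexed by $H$ whose entry at $(x,y)$ depends only on $x$. For a *column modulation*, the entry depends only on $y$.

**Claim 2.** *Let $D_1,\dots,D_J$ be row modulations, let $D'_1,\dots,D'_J$ be column modulations, and put $D_{ij}=D_iD'_j$. For every positive semidefinite $Q$,*
$$\operatorname{tr}(Q\Gamma)\le\frac{8rB}{J}\,\Big\|\sum_{i,j}D_{ij}QD_{ij}\Big\|.$$

**Proof.** As $i$ and $j$ vary, a given row of $D_{ij}X$ is always plus or minus that row of one of the $J$ images $D'_jX$. Let $T$ record the row's output on these $2J$ versions, and do the same for every other row and, symmetrically, every column. Then $T$ has at most $4rJB$ bits and determines every $M(D_{ij}X)$.

Let $\Gamma^*$ be the covariance of $\mathbb E[X\mid T]$. Claim 1 gives $\operatorname{tr}\Gamma^*\le8rJB$. For $D=D_{ij}$, the image $DX$ is uniform. Jensen's inequality therefore gives, for every vector $a$,
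$$a^\top\Gamma^*a\ \ge\ \mathbb E\Big[\mathbb E[\langle Da,DX\rangle\mid M(DX)]^2\Big]=a^\top D\Gamma Da.$$
Hence $\operatorname{tr}(DQD\,\Gamma^*)\ge\operatorname{tr}(Q\Gamma)$. Summing over $i$ and $j$,
$$J^2\operatorname{tr}(Q\Gamma)\le\Big\|\sum_{i,j}D_{ij}QD_{ij}\Big\|\operatorname{tr}\Gamma^*.\qquad∎$$

We choose the modulations at random, using the matrix Chernoff bound [16, Theorem 5.1.1]. For independent positive semidefinite $d\times d$ matrices $A_i$ with $\|A_i\|\le L$, it gives
$$\mathbb E\Big\|\sum_iA_i\Big\|\le2\Big\|\sum_i\mathbb EA_i\Big\|+L\ln d.\tag{1}$$
In our applications $d=|H|\le r^2$, so $\ln d\le\lambda$.

**Claim 3.** *Let $\Sigma$ be a positive semidefinite matrix indexed by $H$, and let $\alpha>0$ and $\Delta\ge1$. Suppose that*

1. *$\sum_v\Sigma_{uv}^2\le\alpha^2$ for every $u$, and*
2. *the principal submatrix of $\Sigma$ on any one lane has norm at most $\Delta\alpha$.*

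*Then $\operatorname{tr}(\Sigma\Gamma)\le152\,\Delta\lambda^3\,rB\alpha$.*

**Proof.** All eigenvalues of $\Sigma$ are at most $\|\Sigma\|_{\mathrm{Frob}}\le r\alpha$. For each power of two $J$ with $2\le J<r$, let $Q_J$ project onto the eigenspaces with eigenvalues in $(J\alpha,2J\alpha]$. Then
$$\Sigma\preceq2\alpha I+\sum_J2J\alpha\,Q_J.\tag{2}$$

For a matrix $A$ indexed by $H$, let $\mathrm{row}(A)$ keep the entries $A_{uv}$ for which $u$ and $v$ lie in the same image row, and set the others to zero. Define $\mathrm{col}(A)$ similarly. Uniformly random row and column modulations satisfy
$$\mathbb E[DAD]=\mathrm{row}(A),\qquad \mathbb E[D'AD']=\mathrm{col}(A).$$
Also, $\mathrm{col}(\mathrm{row}(A))$ is the diagonal part $\mathrm{diag}(A)$.

Fix $J$ and write $Q=Q_J$. We have both $Q\preceq\Sigma/(J\alpha)$ and $Q\preceq\Sigma^2/(J\alpha)^2$. The two hypotheses give
$$\|\mathrm{row}(Q)\|,\ \|\mathrm{col}(Q)\|\le\Delta/J,\qquad \|\mathrm{diag}(Q)\|\le1/J^2.$$

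Draw $J$ row modulations and $J$ column modulations independently and uniformly. Put
$$S'=\sum_jD'_jQD'_j,\qquad S=\sum_iD_iS'D_i=\sum_{i,j}D_{ij}QD_{ij}.$$
Apply (1) to $S'$ and to $\mathrm{row}(S')=\sum_jD'_j\,\mathrm{row}(Q)\,D'_j$. This gives
$$\mathbb E\|S'\|\le2\Delta+\lambda,\qquad \mathbb E\|\mathrm{row}(S')\|\le(2+\Delta\lambda)/J.$$
Now apply (1) to $S$, conditionally on $S'$:
$$\mathbb E\|S\|\le2J\,\mathbb E\|\mathrm{row}(S')\|+\lambda\,\mathbb E\|S'\|\le4+4\Delta\lambda+\lambda^2\le9\Delta\lambda^2.$$

Some choice of modulations thus has $\|S\|\le9\Delta\lambda^2$, and Claim 2 yields $\operatorname{tr}(Q_J\Gamma)\le72\Delta\lambda^2rB/J$. There are at most $\log_2r\le\lambda$ values of $J$. By (2) and Claim 1,
$$\operatorname{tr}(\Sigma\Gamma)\le8rB\alpha+144\,\Delta\lambda^3rB\alpha\le152\,\Delta\lambda^3rB\alpha.\qquad∎$$

## B Lower Bound for Faint Shapes

Put $n=4w\Delta$ and $p=1/(4n)$. Say that a pixel $(x,y)$ is *near* row $x'$ if $|x-x'|<w$, and near column $y'$ if $|y-y'|<w$. Each pixel is near at most $n$ lanes. Each lane has at most $n/2$ pixels of a $\Delta$-thin shape near it.

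**Claim 4.** *Fix a $\Delta$-thin set $F$ and $0\le t\le1/(2n)$. Let $Z$ contain each pixel of $F$ independently with probability $t$. Call a lane clean if no pixel of $Z$ is near it. There is a random set $\mathcal S$ of lanes, jointly distributed with $Z$, such that:*

*(i) marginally, each lane belongs to $\mathcal S$ independently with probability $p$;*

*(ii) every lane of $\mathcal S$ is clean;*

*(iii) given $Z$, for any two clean lanes and any set of at most $n$ other lanes, $\mathcal S$ contains the two and none of the others with probability at least $p^2/2$.*

**Proof.** Process the lanes in a fixed order. Let $h$ be the history of earlier decisions. Let $\pi(h)$ be the probability that the next lane is clean given $h$, without conditioning on $Z$. If the lane is clean, select it with probability $p/\pi(h)$. Otherwise, reject it.

We show by induction that $\pi(h)\ge1/2$ for every history of positive probability. Fix such an $h$. By induction, the selection probabilities $p_k$ used along $h$ lie in $[p,2p]$, and they are determined by $h$. The likelihood of $h$ is
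$$\Pr[h\mid Z]=\prod_{k\text{ selected}}p_k\mathbf 1[k\text{ clean}]\ \prod_{k\text{ rejected}}\big(1-p_k\mathbf 1[k\text{ clean}]\big).$$

Adding one pixel $u$ to $Z$ cannot increase the first product. It changes at most $n$ factors of the second, and so multiplies that product by at most $(1-2p)^{-n}\le2$. Hence
$$\Pr[u\in Z,\ h]\le\frac{2t}{1-t}\Pr[u\notin Z,\ h],$$
which implies $\Pr[u\in Z\mid h]\le2t$. A union bound over the pixels of $F$ near the next lane gives $1-\pi(h)\le nt\le1/2$. This completes the induction.

Given any history, the next lane is selected with probability exactly $p$, which proves (i). Property (ii) holds by construction. Given $Z$ and any history, a clean lane is selected with probability at least $p$, and any lane is rejected with probability at least $1-2p$. The probability in (iii) is therefore at least $p^2(1-2p)^n\ge p^2/2$. ∎

**Proof of Proposition 1.** We may assume $\kappa>0$. For each $F$, choose a $\{0,1\}$-valued function $G_F$ of $M(X)$ that attains the total variation distance, and set
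$$f_F(t)=\mathbb E_{P_0}\Big[G_F\prod_{v\in F}(1+tX_v)\Big].$$
This is the expectation of $G_F$ under $P_{F,t}$, so
$$\mathrm{Adv}(M)=\int_0^\mu\mathbb E_F\,f_F'(t)\,dt,\qquad 
f_F'(t)=\sum_{u\in F}\mathbb E_{P_0}\Big[G_FX_u\prod_{v\in F\setminus\{u\}}(1+tX_v)\Big].\tag{3}$$

Fix $t\le\mu\le1/(2n)$. Draw $F$, and then draw $(Z,\mathcal S)$ as in Claim 4. Set the pixels of $Z$ to $+1$ and give all other pixels fresh uniform signs. Expectations without a subscript refer to this experiment.

*Step 1: Writing the derivative as a linear filter.* For each residue pair $\rho\in(\mathbb Z/w\mathbb Z)^2$, let $H_\rho=R_\rho\times C_\rho$. Here $R_\rho$ consists of the rows in $\mathcal S$ congruent to $\rho_1$, and $C_\rho$ of the columns in $\mathcal S$ congruent to $\rho_2$.

For $u\in F$, let $N(u)$ be the set of pixels of $F$ near the row or the column of $u$. Then $u\in N(u)$ and $|N(u)|\le n$. With $\rho$ the residue pair of $u$, define the event
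$$E_u=\{H_\rho\cap N(u)=\{u\}\}.$$

By (ii), $E_u$ implies $Z\cap N(u)=\emptyset$. Conversely, suppose that $Z\cap N(u)=\emptyset$. Then both lanes through $u$ are clean. Every other pixel of $N(u)$ lies on some lane that misses $u$, and rejecting that lane keeps the pixel out of $H_\rho$. So (iii) gives $\Pr[E_u\mid F,Z]\ge p^2/2$.

Set $a_u=0$ unless $u\in F$ and $E_u$ occurs. In that case set
$$a_u=\frac{\prod_{v\in N(u)\setminus\{u\}}(1+tX_v)}{(1-t)^{|N(u)|}\,\Pr[E_u\mid F,Z]}.$$
Since $nt\le1/2$, we have
$$0\le a_u\le A:=8/p^2=128n^2.$$

Given $F$ and $Z$, the set $\mathcal S$ is independent of the image. Averaging over $\mathcal S$ thus turns $\mathbf 1[E_u]/\Pr[E_u\mid F,Z]$ into $\mathbf 1[Z\cap N(u)=\emptyset]$. Given $F$, the latter event has probability $(1-t)^{|N(u)|}$. Conditioned on it, the image has density $\prod_{v\in F\setminus N(u)}(1+tX_v)$ relative to $P_0$. It follows that $\mathbb E[G_Fa_uX_u\mid F]$ is exactly the $u$-th term in (3). Therefore
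$$\mathbb E_F\,f_F'(t)=\sum_\rho\mathbb E\Big[G_F\sum_{u\in H_\rho}a_uX_u\Big].\tag{4}$$

*Step 2: Restricting to the selected lanes.* Fix $\rho$, write $H=R\times C$ for $H_\rho$, and let $a=(a_u)_{u\in H}$. Outcomes with $H$ empty contribute zero.

Let $\mathcal Y$ consist of $F$, $Z$, $\mathcal S$ and all pixel values outside $H$. By the definition of $E_u$, the vector $a$ is determined by $\mathcal Y$. By (ii), $X_H$ is uniform given $\mathcal Y$.

Let $V$ be the set of pixels outside $H$ that are near a row of $R$ or a column of $C$, and put
$$\omega=(R,C,X_V).$$
This variable is determined by $\mathcal Y$, and **it is independent of $F$**. Indeed, the law of $(R,C)$ does not depend on $F$ by (i), and $X_V$ is uniform given $(F,Z,\mathcal S)$ by (ii).

A window of $w$ consecutive rows contains at most one row of $R$. If it contains none, its output is determined by $\mathcal Y$. If it contains $x\in R$, its output is determined by $\omega$ and row $x$ of $X_H$. Each row lies in at most $w$ windows, and the same statements hold for columns.

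For fixed $\omega$, the outputs of the second kind therefore form a summary $M_\omega(X_H)$ of the type in Appendix A, with $B=wb$. Let $m_\omega$ and $\Gamma_\omega$ be its conditional mean and the covariance of that mean. Since $G_F\in\{0,1\}$ is a function of $\mathcal Y$ and $M_\omega$,
$$\big|\mathbb E[G_F\langle a,X_H\rangle\mid\mathcal Y]\big|
=\big|\mathbb E[G_F\langle a,m_\omega\rangle\mid\mathcal Y]\big|
\le\sqrt{a^\top\Gamma_\omega a}.$$
With $\Sigma_\omega=\mathbb E[aa^\top\mid\omega]$, Jensen's inequality gives
$$\big|\mathbb E[G_F\langle a,X_H\rangle]\big|\le\sqrt{\mathbb E\operatorname{tr}(\Sigma_\omega\Gamma_\omega)}.\tag{5}$$

*Step 3: Applying Claim 3.* The vector $a$ is supported on $F$, and $\omega$ is independent of $F$. Hence
$$0\le(\Sigma_\omega)_{uv}\le A^2\Pr[u,v\in F].$$
The first hypothesis of Claim 3 thus holds with $\alpha=A^2\kappa/r$.

For the second, sum $(\Sigma_\omega)_{uv}$ over the pixels $v$ of one lane. By thinness the sum is at most $A^2\Delta\Pr[u\in F]\le\Delta\alpha$. The norm of a symmetric nonnegative matrix is at most its largest row sum, so the second hypothesis holds too. Claim 3 gives
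$$\operatorname{tr}(\Sigma_\omega\Gamma_\omega)\le152\,\Delta\lambda^3wb\,A^2\kappa.$$

There are $w^2$ residue pairs, so (4) and (5) yield
$$\mathbb E_F\,f_F'(t)\le w^2A\sqrt{152\,\Delta\lambda^3wb\kappa}.$$
Substituting $A=2048\,w^2\Delta^2$ and $\lambda=2\ln r$, and integrating over $t\in[0,\mu]$, proves the proposition. ∎

## C Bounds for Line Segments

**Claim 5.** *A random oblique segment is $2\tau$-thin and has coherence*
$$\kappa=O\Big(\tau^2\,\frac{\ell}{r}\sqrt{\ln r+\ell/K}\Big).$$

**Proof.** Each row contains at most $\tau$ pixels of $F$. A given column is met only when $\theta i$ lies in a half-open interval of length $\tau$. This allows at most $\lceil\tau/|\theta|\rceil\le2\tau$ values of $i$, which proves thinness.

There are at least $(r/4)^2$ starting points. Hence, for every pixel $u$ and slope $\theta$,
$$\Pr[u\in F\mid\theta]\le q:=16\ell\tau/r^2.$$
If $u,v\in F$ and $v-u=(d,e)$, then $|d|<\ell$ and $|e-\theta d|<\tau$. For $d\ne0$, this confines $\theta$ to an interval of length $2\tau/|d|$. The slopes are $1/K$-separated, so
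$$\Pr[u,v\in F]\le q\,\big(2\tau/|d|+1/K\big).$$
The sum of $\Pr[u,v\in F]$ over the pixels $v$ of any one row is at most $\tau q$. In each row, bound the sum of squares by the sum times the largest term. This gives
$$\sum_v\Pr[u,v\in F]^2\le\tau q^2\Big(1+2\sum_{d=1}^{\ell}\Big(\frac{2\tau}{d}+\frac1K\Big)\Big)=O\big(\tau^2q^2(\ln r+\ell/K)\big).\qquad∎$$

**Proof of Proposition 2.** Part (a) follows by substituting Claim 5 into Proposition 1 and solving for $b$.

For (b), the hypothesis gives $b\le r$. Let $s=\lceil r/b\rceil\le2r/b$, and keep the rows whose index is divisible by $s$. Each column keeps at most $b$ pixels. Each candidate segment retains at least
$$\lfloor\ell/s\rfloor\ge32\ln(Kr)/\mu^2$$
pixels.

Report a segment if the retained pixels of some candidate have mean at least $\mu/2$. By Hoeffding's inequality, the mean of $k$ independent signs deviates from its expectation by $\mu/2$ in a given direction with probability at most $e^{-k\mu^2/8}$. There are at most $Kr^2$ candidates, so the two error probabilities sum to at most $(Kr^2+1)(Kr)^{-4}\le2/r^2$.

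For (c), each lane reports whether some $\ell$ consecutive pixels in it have mean at least $\mu/2$, and the detector takes the OR of these bits. There are at most $2r^2$ such windows. The total error is at most $(2r^2+1)e^{-\mu^2\ell/8}\le2/r^2$. ∎

## D Other Noise Models

**Bounded likelihood ratios.** Suppose that $g=dQ/dP-1$ satisfies $|g|\le\mu$. Then $\nu_\pm=(1\pm g/\mu)P$ are probability measures, and
$$\tfrac12\nu_++\tfrac12\nu_-=P,\qquad \tfrac{1+\mu}2\,\nu_++\tfrac{1-\mu}2\,\nu_-=Q.$$
For each pixel, independently draw $Y_u^+\sim\nu_+$ and $Y_u^-\sim\nu_-$. Given a binary image $X$, use $Y_u^+$ if $X_u=1$ and $Y_u^-$ otherwise. This produces the required laws on and off the shape.

Once all the $Y_u^\pm$ are fixed, a $(b,w)$-summary of the new image is a $(b,w)$-summary of $X$. Proposition 1 applies to each fixing, and convexity of total variation gives the same bound on average.

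**Gaussian noise.** Let $T=1+\sqrt{8\ln r}$ and assume $\mu=4\delta T\le1/(8w\Delta)$. Let $P'$ and $Q'$ be $N(0,1)$ and $N(\delta,1)$ conditioned on $[-T,T]$. Conditioning changes the law of one pixel by at most $2r^{-4}$ in total variation. It therefore changes each of the two image laws by at most $2r^{-2}$. Moreover,
$$\frac{dQ'}{dP'}(z)=\frac{e^{\delta z}}{\int e^{\delta z'}\,dP'(z')}\in\big[e^{-2\delta T},\,e^{2\delta T}\big].$$
Since $2\delta T\le1$, this ratio is within $4\delta T=\mu$ of $1$. The preceding reduction applies to $P'$ and $Q'$, and undoing the conditioning adds at most $4/r^2$ to the advantage.
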